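\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Ratio for Coupon Allocation\\ with an Approximately Submodular Cascade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupons given to a few users of a social network can start a cascade of purchases. Tang (2018) studied how to allocate them when the cascade function on $n$ users is within a factor $1\pm\epsilon$ of a monotone submodular function, and obtained a ratio that decays like $1/(1+\epsilon n)$. We determine the best possible ratio, including its leading constant. Let
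\[
\rho(\tau)=\int_0^1 e^{-(1-t)-2\tau(1-\sqrt t)}\,dt .
\]
Suppose that $\epsilon\to0$, that $\ln n\ll\ln Q\ll n$, and that the budget suffices to seed every user with probability $\gg\sqrt{\ln Q/n}$. Then the best worst-case ratio attainable with $Q$ evaluations of the cascade function, and unlimited computation, is $(1+o(1))\,\rho\big(\epsilon\sqrt{n/(2\ln Q)}\big)$. We also give a polynomial-time algorithm whose ratio, on every instance, is arbitrarily close to $\frac{1-\epsilon}{1+\epsilon}\rho\big(\frac{\epsilon\sqrt n}{1-\epsilon}\big)$. This exceeds Tang's ratio for all $n$ and all $0<\epsilon<1$. Both algorithms extend to matroid constraints.
\end{abstract}

\section{Introduction}
A user who redeems a coupon may persuade her friends to buy the same product, and they may persuade theirs. A company with a limited budget must therefore decide who receives a coupon, and of what value. Tang \cite{tang} modeled this decision as a variant of influence maximization in which adoption is random and the cascade function is only $\epsilon$-approximately submodular. The main theorem of that paper gives the approximation ratio
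\[
\beta=\frac{1-\epsilon}{1+\epsilon}\cdot
\frac{\big(1-e^{-(1+2\epsilon n/(1+\epsilon))}\big)(1-\epsilon)}{1+(2n+1)\epsilon},
\]
which is close to $1-1/e$ only when $\epsilon\ll1/n$.

We ask exactly how much an error of size $\epsilon$ must cost. The answer is given by the function $\rho$ above, which decreases from $\rho(0)=1-1/e$ and satisfies $\rho(\tau)\sim1/\tau$ as $\tau\to\infty$. Let $\kappa$ be the largest number such that some feasible policy seeds each user with probability $\kappa$. Our contributions are the following.

(1) We give a polynomial-time algorithm with ratio $(1-\delta)\alpha\rho(\sigma)$ for any $\delta>0$, where $\alpha$ and $\sigma$ are defined in Table~\ref{tab} (Theorem~\ref{thm:poly}). For $n=10^6$ and $\epsilon=10^{-3}$, $\alpha\rho(\sigma)$ is about $0.40$ and $\beta$ is about $0.0005$.

(2) Our main result identifies the optimal ratio for $Q$ queries. Let $\tau=\epsilon\sqrt{n/(2\ln Q)}$. In the range stated in the abstract, the ratio $(1-o(1))\rho(\tau)$ is attainable (Theorem~\ref{thm:query}), and it cannot be improved by any constant factor (Theorem~\ref{thm:hard}). Theorem~\ref{thm:query} bounds the number of queries, not the running time. For smaller $\kappa$ it gives $(1-o(1))\rho(2\tau)$, which is within a factor $2+o(1)$ of the best worst-case ratio.

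\begin{table}[h]\centering
\caption{Main symbols.}\label{tab}
\begin{tabular}{|c|l|}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline\hline
$\gamma$, $q$& the cascade function and a submodular function close to it\\\hline
$\tilde h$& the Poisson extension of a set function $h$\\\hline
$P$& the polytope of feasible seeding probabilities\\\hline
$\kappa$& $\max\{z: z\one\in P\}$\\\hline
$\alpha$, $\sigma$& $(1-\epsilon)/(1+\epsilon)$ and $\epsilon\sqrt n/(1-\epsilon)$\\\hline
$Q$, $L$& the number of queries and $\ln Q$\\\hline
\end{tabular}
\end{table}

\section{Related Work}
The standard cascade models are submodular \cite{kkt}. For $\epsilon=0$, the ratio $1-1/e$ is attainable under a matroid constraint \cite{ccpv} and is optimal in the oracle model \cite{nw}. Apart from \cite{tang}, the closest work is that of Horel and Singer \cite{hs}. Under a cardinality constraint $k$, they show that greedy attains $1-1/e-O(\epsilon k)$, and that polynomially many queries give no constant ratio when $\epsilon\ge n^{-1/2+c}$ for a fixed $c>0$. Aggarwal \cite{agg} recently obtained $(1-1/e-\delta)\OPT-O(k\xi)$ for matroids of rank $k$ under additive error $\xi$. In these guarantees the loss grows linearly with the rank, which is $n$ for coupon allocation. We know of no earlier matching bounds with the leading constant. Random noise is a different and more benign model \cite{has}.

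We use several known ideas. Our first algorithm builds on the non-oblivious methods of Filmus and Ward \cite{fw} and Zhang et al.\ \cite{zhang}, and for $\epsilon=0$ its search direction is that of \cite{zhang}. We change the weights and add a logarithmic barrier, a familiar tool in bandit optimization \cite{ahr}. Smoothing gives a $\sqrt n$ dependence in approximately convex optimization \cite{rl}. Our second algorithm uses minimax duality and the information gained about the optimum, following the bandit analyses of \cite{rvr,bdkp}. Our hard instances hide a random set, as in \cite{nw,hs}.

\section{Preliminaries}
\subsection{Submodular Functions and the Poisson Extension}
Throughout, a \emph{submodular} function is also monotone and vanishes on $\emptyset$. This assumption is explicit in \cite{hs} and implicit in the analysis of \cite{tang}.

Let $V=\{1,\dots,n\}$ with $n\ge2$. For $y\in\mathbb R_{\ge0}^V$, take independent Poisson variables $N_v$ with means $y_v$, and let $R(y)=\{v:N_v>0\}$. For any set function $h$, put $\tilde h(y)=\E\,h(R(y))$. Differentiation gives
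\begin{equation}\label{eq:der}
\partial_v\tilde h(y)=\E[h(R(y)\cup\{v\})-h(R(y))]=\E[h(R(y))(N_v/y_v-1)],
\end{equation}
where the last form needs $y_v>0$. If $h$ is submodular, the first form shows that $\nabla\tilde h$ is nonnegative and coordinatewise nonincreasing. It also gives, for $y\le y'$ and $X\subseteq V$,
\begin{gather}
\ip{\nabla\tilde h(y')}{y'-y}\le\tilde h(y')-\tilde h(y)\le\ip{\nabla\tilde h(y)}{y'-y},\label{eq:conc}\\
\ip{\nabla\tilde h(y)}{\one_X}\ge h(X)-\tilde h(y).\label{eq:gain}
\end{gather}
We use Harris's inequality \cite{harris}: two nondecreasing functions of independent real random variables have nonnegative covariance.

\subsection{The Ratio Function}
Let $w_\tau(t)=e^{-(1-t)-2\tau(1-\sqrt t)}$, so that $\rho(\tau)=\int_0^1w_\tau$. Then $w_\tau(1)=1$ and $w_\tau'=(1+\tau/\sqrt t)w_\tau$. With $\phi(a)=(1-e^{-a})/a$, we have
\begin{equation}\label{eq:rho}
\rho(\tau)\ge\phi(1+2\tau)\ge\frac{1-1/e}{1+2\tau},\qquad
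\rho(\tau)\le\lambda\rho(\lambda\tau)\quad(\lambda\ge1).
\end{equation}
The first bound follows from $1-\sqrt t\le1-t$. For the second, the substitution $s=1-\sqrt t$ gives $\lambda\rho(\lambda\tau)=2\int_0^\infty j(s/\lambda)e^{-2\tau s}ds$, where $j(s)=\max\{1-s,0\}e^{s^2-2s}$ is nonincreasing. This formula also shows that $\lambda\rho(\lambda)\to1$.

\subsection{Adoption and Propagation}
We use the model of \cite{tang}. The coupon values are $1,\dots,m$. A user $v$ whose largest coupon is $d$ becomes a seed with probability $p_v(d)\in(0,1]$, independently of the others, and then costs the company $d$. A seed set $U$ produces the cascade $\gamma(U)$, where
\[
(1-\epsilon)q(U)\le\gamma(U)\le(1+\epsilon)q(U)\qquad(U\subseteq V)
\]
for an unknown submodular $q$ and a known $\epsilon\in[0,1)$. A \emph{query} returns $\gamma(U)$ for any chosen $U$. In running times, we ignore the rounding of reals to polynomially many bits.

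\section{Problem Statement}
A \emph{policy} is a probability distribution over coupon allocations. Given a budget $B>0$, we consider the following problem.
\begin{center}\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.A:} Maximize the expected cascade of a policy\\
\textbf{subject to:} no user ever receives more than one coupon, and the expected total value of the redeemed coupons is at most $B$.
\end{minipage}}\end{center}
Our algorithms always return a feasible policy. Their guarantees hold in expectation over their own random choices.

\section{A Polynomial-Time Approximate Solution}
Let $P$ be the set of vectors $x$ of the form $x_v=\sum_dp_v(d)\pi_{vd}$, where
\begin{equation}\label{eq:P}
\pi\ge0,\qquad\sum_d\pi_{vd}\le1\quad(v\in V),\qquad\sum_{v,d}d\,p_v(d)\pi_{vd}\le B .
\end{equation}
Scaling the rows of $\pi$ shows that $P\subseteq[0,1]^V$ is a down-closed polytope. Offering only the coupon $m$ shows that $\kappa\ge\min\{B/(mn),\min_vp_v(m)\}$. Our benchmark is the following relaxation.
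\begin{center}\fbox{\begin{minipage}{0.8\textwidth}
\textbf{P.B:} $\OPT=\max\E\,\gamma(X)$ over random sets $X\subseteq V$\\
\textbf{subject to:} $\E\one_X\in P$.
\end{minipage}}\end{center}

\begin{lemma}\label{lem:relax}
$\OPT$ is at least the optimum of \textbf{P.A}, and at least the relaxed optimum $f^+(\mathbf y^+)$ used in \cite{tang}. Every $x\in P$ can be rounded, in polynomial time and without queries, to a feasible policy with expected cascade $\tilde\gamma(x)$.
\end{lemma}
\begin{proof}
Each of the two optima is the expected cascade of a random allocation that offers $d$ to $v$ with probability at most $\pi_{vd}$, for some $\pi$ satisfying \eqref{eq:P}. Its seed set contains $v$ with probability at most $\sum_dp_v(d)\pi_{vd}$, so it is feasible for \textbf{P.B}.

Given $x$, find a corresponding $\pi$ by linear programming. Scale each nonzero row $v$ by $(1-e^{-x_v})/x_v\le1$. Independently for each user, offer at most one coupon with these probabilities. The policy is feasible, and its seed set is distributed as $R(x)$.
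\end{proof}

\subsection{The Search Direction}
We first bound the effect of the error on a directional derivative.

\begin{lemma}\label{lem:dir}
Let $y$ have positive coordinates, let $X$ be a random set, and let $o=\E\one_X$. Then
\[
\ip{\nabla\tilde\gamma(y)}{o}\ge\alpha\,\E\gamma(X)-\Big(1+\frac{\epsilon}{1-\epsilon}\sqrt{\textstyle\sum_vo_v/y_v}\Big)\tilde\gamma(y).
\]
\end{lemma}
\begin{proof}
Write $R=R(y)$, $Z=\sum_vo_v(N_v/y_v-1)$ and $Z^-=\max\{-Z,0\}$. Then $\E Z=0$ and $\E Z^2=\sum_v o_v^2/y_v$, so $2\E Z^-=\E|Z|\le\sqrt{\sum_vo_v/y_v}$. Pointwise,
\[
\gamma(R)Z\ge(1-\epsilon)q(R)Z-2\epsilon\,q(R)Z^- .
\]
By \eqref{eq:der}, the left side has mean $\ip{\nabla\tilde\gamma(y)}{o}$. By \eqref{eq:der} and \eqref{eq:gain}, $\E[q(R)Z]\ge\E q(X)-\tilde q(y)$. As functions of $N$, $q(R)$ is nondecreasing and $Z^-$ is nonincreasing, so $\E[q(R)Z^-]\le\tilde q(y)\E Z^-$. The claim now follows from $\alpha\gamma\le(1-\epsilon)q\le\gamma$.
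\end{proof}

In this section let $w=w_\sigma$. For $x$ with positive coordinates, define
\[
A(x)=\int_0^1\frac{\sigma}{\sqrt t}\,w(t)\tilde\gamma(tx)\,dt,\qquad
g_v(x)=\int_0^1w(t)(\partial_v\tilde\gamma)(tx)\,dt+\frac{A(x)}{2nx_v}.
\]
The last term is a multiple of the gradient of $\sum_v\ln x_v$. It pays for the square root in Lemma~\ref{lem:dir}.

\begin{lemma}\label{lem:key}
For every random set $X$ with $o=\E\one_X$, we have
$\tilde\gamma(x)+\ip{g(x)}{o-x}\ge\alpha\rho(\sigma)\E\gamma(X)$.
\end{lemma}
\begin{proof}
Put $A=A(x)\ge0$, $W=\frac1n\sum_vo_v/x_v$ and $J=\int_0^1w(t)\tilde\gamma(tx)dt$. Integrating Lemma~\ref{lem:dir} at $y=tx$ against $w$ gives
\[
\ip{g(x)}{o}\ge\alpha\rho(\sigma)\E\gamma(X)-J-A\sqrt W+\frac{AW}2\ge\alpha\rho(\sigma)\E\gamma(X)-J-\frac A2 .
\]
Integration by parts gives
\[
\ip{g(x)}{x}=\tilde\gamma(x)-\int_0^1w'(t)\tilde\gamma(tx)dt+\frac A2=\tilde\gamma(x)-J-\frac A2 .
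\]
Subtract the second relation from the first.
\end{proof}

\subsection{Algorithm Design}
Fix $\delta\in(0,1)$. Let $\bar x_v=\max_{x\in P}x_v>0$, $b_v=\gamma(\{v\})$ and $\Lambda=\sum_v\bar x_vb_v$. Since $\bar x_v\one_{\{v\}}\in P$, we have $\bar x/n\in P$ and $\Lambda\le n\OPT$. We assume $\Lambda>0$, since otherwise $\gamma=0$. Put
\[
P'=\Big(1-\frac\delta2\Big)P+\frac{\delta}{2n}\bar x\subseteq P,\qquad
\Gamma=\Big(4+\frac{2\sigma}\delta\Big)\frac\Lambda\alpha,\qquad
\|x\|^2=\sum_v(x_v/\bar x_v)^2 .
\]

\begin{lemma}\label{lem:est}
For $x\in P'$, one can sample in polynomial time a vector $\hat g$ with $\E\hat g=g(x)$ and $|\bar x_v\hat g_v|\le\Gamma$ for all $v$.
\end{lemma}
\begin{proof}
We use the importance sampling of Karp and Luby \cite{kl}. Write $b(U)=\sum_{u\in U}b_u$. Subadditivity of $q$ gives $\gamma(U)\le b(U)/\alpha$. If a random set $Y$ contains its elements independently, then $Y\cup\{u\}$ has the law of $Y$ given $u\in Y$. Hence
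\[
\sum_{u:\,b_u>0}\Pr[u\in Y]\,b_u\,\frac{\gamma(Y\cup\{u\})}{b(Y\cup\{u\})}
\]
has mean $\E\gamma(Y)$. It lies between $0$ and $\sum_u\Pr[u\in Y]b_u/\alpha$.

Draw $s$ uniformly from $[0,1]$. Let $\xi$ and $\xi_v$ be these estimates for $Y=R(s^2x)$ and $Y=R(s^2x)\cup\{v\}$. Then $\xi\le\Lambda/\alpha$ and $\bar x_v\xi_v\le2\Lambda/\alpha$. Set
\[
\hat g_v=w(s^2)\Big(2s(\xi_v-\xi)+\frac{\sigma\xi}{nx_v}\Big).
\]
The substitution $t=s^2$ and \eqref{eq:der} give $\E\hat g=g(x)$. The bound follows from $nx_v\ge\delta\bar x_v/2$.
\end{proof}

\begin{algorithm}[h]
\caption{Gradient Ascent with a Barrier}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $x^1\in P'$ and set $T=\big\lceil\big(2n^2(4+2\sigma/\delta)/(\delta\alpha^2\rho(\sigma))\big)^2\big\rceil$.
\FOR{$i=1,\dots,T$}
\STATE Sample $\hat g^i$ at $x^i$ by Lemma~\ref{lem:est}.
\STATE Let $x^{i+1}$ be the point of $P'$ nearest in $\|\cdot\|$ to $\big(x^i_v+\bar x_v^2\hat g^i_v/(\Gamma\sqrt T)\big)_{v\in V}$.
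\ENDFOR
\STATE Choose $i\le T$ uniformly and round $x^i$ by Lemma~\ref{lem:relax}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Algorithm~\ref{alg} returns a feasible policy with expected cascade at least $(1-\delta)\alpha\rho(\sigma)\OPT$. Its running time is polynomial in the input size, $1/\delta$ and $1/(1-\epsilon)$. Moreover, $\alpha\rho(\sigma)>\beta$ whenever $\epsilon>0$.
\end{theorem}
\begin{proof}
Each projection is a convex quadratic program, and $T$ is polynomial by \eqref{eq:rho}. Let $X$ be optimal for \textbf{P.B} with probability $1-\delta/2$, and otherwise a random set with marginals $\bar x/n$. Then $o=\E\one_X\in P'$ and $\E\gamma(X)\ge(1-\delta/2)\OPT$.

As in the usual analysis of online gradient ascent \cite{zink}, projection does not increase the distance to $o$, so
\[
\|x^{i+1}-o\|^2\le\|x^i-o\|^2-\frac{2\ip{\hat g^i}{o-x^i}}{\Gamma\sqrt T}+\frac nT .
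\]
Summing, and using $\|x^1-o\|^2\le n$, we get
\[
\frac1T\sum_{i=1}^T\E\ip{g(x^i)}{o-x^i}\le\frac{n\Gamma}{\sqrt T}\le\frac\delta2\alpha\rho(\sigma)\OPT .
\]
Lemmas~\ref{lem:key} and~\ref{lem:relax} give the guarantee.

Finally, let $a=\frac{1+(2n+1)\epsilon}{1-\epsilon}=1+\frac{(2n+2)\epsilon}{1-\epsilon}$, which exceeds $1+2\sigma$ when $\epsilon>0$. Then
$\beta=\alpha(1-e^{-\alpha a})/a\le\alpha\phi(a)<\alpha\phi(1+2\sigma)\le\alpha\rho(\sigma)$.
\end{proof}

\section{The Optimal Ratio for a Given Number of Queries}
Let $L=\ln Q$ and $\tau=\epsilon\sqrt{n/(2L)}$. Given an accuracy $\delta$, we choose $\theta>0$ small in terms of $\delta$, with $M=1/\theta$ an integer. We then choose $C$ large in terms of $\theta$. All constants hidden by $O(\cdot)$ in this section are absolute.

\subsection{Attaining the Ratio}
In this subsection we assume
\begin{equation}\label{eq:range}
\epsilon\le1/C,\qquad C\ln(n/\kappa)\le L\le n/C .
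\end{equation}
In particular, $n$ is large in terms of $\theta$. Let $\chi=1$ if $\kappa\ge C\sqrt{L/n}$, and $\chi=0$ otherwise. Put
\[
\tau'=\frac{2\tau}{1+\chi},\qquad\epsilon'=\frac\epsilon{1-\epsilon},\qquad\zeta=(\kappa/n)^3,
\]
and note that $Q\ge\zeta^{-C/3}$.

The algorithm will make queries until no further query reveals much about the optimal seed set. The next lemma shows that the average optimal set is then a good solution.

\begin{lemma}\label{lem:hidden}
Let $X$ be a random subset of $V$. For each value of $X$, let $q_X:2^V\to[0,1]$ be submodular. Suppose that a fixed function $h:2^V\to[0,1]$ satisfies
\begin{equation}\label{eq:hide}
\Pr\big[\,|q_X(U)-h(U)|>\epsilon'h(U)+4\zeta\,\big]\le\zeta^{-4}/Q\qquad\text{for every }U\subseteq V.
\end{equation}
Put $r=\E q_X$, $x=\E\one_X+\theta\kappa\one$ and $\mu=\E\,q_X(X)$. Then
\[
\tilde r(x)\ge(1-O(\theta))\rho(\tau')\mu-O(n\zeta).
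\]
\end{lemma}
\begin{proof}
The function $r$ is submodular. Hence $H(t)=\tilde r(tx)$ is nondecreasing and concave with $H(0)=0$, and so $tH'(t)\le H(t)$. Since $\zeta^{-4}/Q\le\zeta$, averaging \eqref{eq:hide} gives, pointwise,
\begin{equation}\label{eq:rh}
|r-h|\le\epsilon'h+5\zeta .
\end{equation}
We derive a differential inequality for $H$. Fix $t\in[\theta,1]$ and let $\eta=(1-\theta)^2\sqrt{2Lt/n}$. For large $C$,
\begin{equation}\label{eq:eta}
\eta\ge1/n,\qquad M\eta\le\theta t,\qquad 2\chi M\eta\le\theta^2t\kappa .
\end{equation}

\emph{Step 1: a random chain.}
For $S\subseteq V$ let $\omega(S)=c+\frac1{2n}\sum_{v\in S}1/x_v$, with $c$ chosen so that $\E\omega(X)=1$. Since $\Pr[v\in X]\le x_v$, we have $c\in[1/2,1]$. Using $x_v\ge\theta\kappa$ and the AM--GM inequality,
\[
1/2\le\omega(S)\le1/\zeta,\qquad\sum_{v\in S}1/x_v\le n\,\omega(S)^2 .
\]
Draw $X_1,\dots,X_M$ independently, with $\Pr[X_j=S]=\omega(S)\Pr[X=S]$. Write $\omega_j=\omega(X_j)$, $q_j=q_{X_j}$ and $u_j=\eta\one_{X_j}/\omega_j$. Then $\E[1/\omega_j]=1$, $\E[q_j(X_j)/\omega_j]=\mu$, and
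\begin{equation}\label{eq:u}
\E u_j\le\eta x,\qquad u_j\le2\eta\one,\qquad\sum_vu_{jv}^2/x_v\le\eta^2n .
\end{equation}
For $0\le j\le M$, define
\[
y_j=(1+\theta)tx+\sum_{i\le j}u_i-\chi\sum_{i>j}u_i .
\]
Thus $y_j-y_{j-1}=(1+\chi)u_j$. By \eqref{eq:eta} and \eqref{eq:u}, we have $tx\le y_0\le\dots\le y_M$ and $\E y_M\le(1+2\theta)tx$.

Let $D=\ip{\nabla\tilde r(tx)}{y_M-tx}\ge0$. Then $\E D\le2\theta tH'(t)\le2\theta H(t)$. By \eqref{eq:conc} and \eqref{eq:rh}, every $\tilde h(y_j)$ is at most $(H(t)+D+5\zeta)/(1-\epsilon')$. Since $1/\omega_j$ has mean $1$ and is at most $2$, there is a number $\bar H=(1+O(\theta))H(t)+O(\zeta)$ such that
\begin{equation}\label{eq:Hbar}
\E\,\tilde h(y_j)\le\bar H\quad(j\ge0),\qquad\E[\tilde h(y_j)/\omega_j]\le\bar H\quad(j\ge1).
\end{equation}

\emph{Step 2: change of measure.}
We claim that for $j\ge1$ and $y\in\{y_{j-1},y_j\}$,
\begin{equation}\label{eq:close}
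\E\max\big\{|\tilde q_j(y)-\tilde h(y)|-\epsilon'\tilde h(y),\,0\big\}\le5\zeta .
\end{equation}
Let $\mathcal B$ be the random family of sets $U$ with $|q_j(U)-h(U)|>\epsilon'h(U)+4\zeta$. All values lie in $[0,1]$, so it suffices to show that $\Pr[R(y)\in\mathcal B]\le\zeta$.

The point $z=y_j-u_j=y_{j-1}+\chi u_j$ is independent of $X_j$. Therefore \eqref{eq:hide} and $\omega\le1/\zeta$ give $\Pr[R(z)\in\mathcal B]\le\zeta^{-5}/Q$.

Condition on $X_1,\dots,X_M$, and write the coordinates of $y$ as $z_v(1+s_v)$. We have $z\ge tx$ and $|z_vs_v|\le u_{jv}$. Also $s_v\ge-\theta$: negative values occur only when $\chi=1$, and then \eqref{eq:eta} applies. Let $\ell$ be the likelihood ratio of the Poisson vector with mean $y$ to the one with mean $z$. Under the latter law,
\begin{align*}
\ln\E\,\ell^{1+\theta}
&=\sum_vz_v\big((1+s_v)^{1+\theta}-1-(1+\theta)s_v\big)\\
&\le\frac{\theta(1+\theta)}{2(1-\theta)}\sum_vz_vs_v^2
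\le\frac{\theta(1+\theta)}{2(1-\theta)}\cdot\frac{\eta^2n}{t}
\le\theta(1-\theta)L .
\end{align*}
The first inequality is Taylor's theorem, and the second uses \eqref{eq:u}. Remove the conditioning and apply H\"older's inequality:
\[
\Pr[R(y)\in\mathcal B]\le Q^{\frac{\theta(1-\theta)}{1+\theta}}\big(\zeta^{-5}/Q\big)^{\frac\theta{1+\theta}}
=\big(\zeta^{-5}Q^{-\theta}\big)^{\frac{\theta}{1+\theta}}\le\zeta .
\]
The last step uses $Q\ge\zeta^{-C/3}$. This proves \eqref{eq:close}.

\emph{Step 3: telescoping.}
Let $G_j=\E[\tilde q_j(y_j)-\tilde q_j(y_{j-1})]$. By \eqref{eq:conc} and \eqref{eq:gain}, followed by \eqref{eq:close} and \eqref{eq:Hbar},
\[
G_j\ge(1+\chi)\eta\,\E\frac{q_j(X_j)-\tilde q_j(y_j)}{\omega_j}
\ge(1+\chi)\eta\big(\mu-(1+\epsilon')\bar H-10\zeta\big).
\]
For an upper bound, replace each $\tilde q_j$ by $\tilde h$, using \eqref{eq:close}. The sum then telescopes, and \eqref{eq:rh} is needed only at its two ends:
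\begin{align*}
\sum_{j=1}^MG_j&\le\E[\tilde h(y_M)-\tilde h(y_0)]+M(2\epsilon'\bar H+10\zeta)\\
&\le\E[\tilde r(y_M)-\tilde r(y_0)]+(M+1)(2\epsilon'\bar H+10\zeta)\\
&\le(1+\chi)M\eta H'(t)+(M+1)(2\epsilon'\bar H+10\zeta).
\end{align*}
The last line uses \eqref{eq:conc}, $y_0\ge tx$ and $\E u_j\le\eta x$.

Combine the two bounds and divide by $(1+\chi)M\eta$. Since $1/\eta\le n$ and $\frac{2\epsilon'}{(1+\chi)\eta}=(1+O(\theta))\tau'/\sqrt t$, we obtain
\[
\mu\le H'(t)+(1+O(\theta))\big(1+\tau'/\sqrt t\big)H(t)+O(n\zeta).
\]
As $H'\ge0$, it follows that $(w_{\tau'}H)'\ge w_{\tau'}\cdot\big((1-O(\theta))\mu-O(n\zeta)\big)$ on $[\theta,1]$. Because $w_{\tau'}$ is increasing, $(1-\theta)\rho(\tau')\le\int_\theta^1w_{\tau'}\le1$. Integrating over $[\theta,1]$ gives the stated bound on $H(1)$.
\end{proof}

\begin{theorem}\label{thm:query}
For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Under \eqref{eq:range}, some randomized algorithm makes at most $Q$ queries and returns a feasible policy with expected cascade at least
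\[
\begin{cases}(1-\delta)\rho(\tau)\OPT&\text{if }\kappa\ge C\sqrt{L/n},\\(1-\delta)\rho(2\tau)\OPT&\text{otherwise.}\end{cases}
\]
\end{theorem}
\begin{proof}
First query $V$. If $\gamma(V)=0$, then $\gamma=0$. Otherwise rescale so that $\gamma(V)=1/3$. Then $q$ and $\gamma$ take values in $[0,1]$. The random set that equals $V$ with probability $\kappa$, and is otherwise empty, shows that $\OPT\ge\kappa/3$. Let $\gamma^\circ$ be $\gamma$ rounded down to a multiple of $\zeta$.

Consider decision trees that query $\gamma^\circ$ at most $Q-1$ times and output a point $x^\circ\in P\cap\zeta\mathbb Z^V$, to be rounded by Lemma~\ref{lem:relax}. The payoff of a tree on $\gamma$ is $\tilde\gamma(x^\circ)-(1-\delta)\rho(\tau')\OPT$. There are finitely many trees, and the payoffs are bounded. By the minimax theorem, it suffices to find, for each finitely supported prior on $\gamma$, a tree with nonnegative expected payoff.

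Fix such a prior. For each $\gamma$ in its support, fix a function $q$ and an optimal distribution for \textbf{P.B}. Draw $\gamma$, and then draw $X$ from that distribution. Let $\iota=2n/(\zeta Q)$. Call a transcript \emph{settled} if, conditioned on it, the mutual information between $X$ and $\gamma^\circ(U)$ is at most $\iota$ nats for every $U$. While the transcript is unsettled and queries remain, the tree queries a set that violates this condition.

By the chain rule, $\iota$ times the expected number of queries is at most the entropy of $X$, which is at most $n$. Hence the tree ends unsettled with probability at most $n/(\iota(Q-1))\le\zeta$. In that case it outputs $0$.

Now condition on a settled final transcript, and define
\[
q_X=\E[q\mid X],\qquad h_X=\E[\gamma^\circ\mid X],\qquad h=\E\gamma^\circ .
\]
Each $q_X$ is submodular, and $|h_X-q_X|\le\epsilon q_X+\zeta$. For every $U$, Pinsker's inequality gives $\E(h_X(U)-h(U))^2\le\iota/2$. So $|h_X(U)-h(U)|\le\zeta$, except with probability at most $\iota/(2\zeta^2)\le\zeta^{-4}/Q$. When this holds, $|q_X(U)-h(U)|\le\epsilon q_X(U)+2\zeta$. This implies $q_X(U)\le(h(U)+2\zeta)/(1-\epsilon)$, and hence $|q_X(U)-h(U)|\le\epsilon'h(U)+4\zeta$. Thus Lemma~\ref{lem:hidden} applies, with $r=\E q$.

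The transcript is a function of $\gamma$, so conditioning on it does not change the law of $X$ given $\gamma$. Therefore $\E\one_X\in P$ and $\mu=\E q(X)\ge\E\,\OPT/(1+\epsilon)$. For the point $x$ of the lemma, convexity gives $x/(1+\theta)\in P$. The tree outputs this point rounded down to the grid. Concavity of $\tilde r$ along rays and $\partial_v\tilde r\le1$ give
\[
\E\tilde\gamma(x^\circ)\ge\frac{1-\epsilon}{1+\theta}\,\tilde r(x)-n\zeta\ge(1-O(\theta))\rho(\tau')\E\,\OPT-O(n\zeta).
\]

Average over transcripts. The unsettled ones lose at most $\zeta$ more. Since $\rho(\tau')=\Omega(n^{-1/2})$ by \eqref{eq:rho}, and $\OPT\ge\kappa/3$, we have $n\zeta\le\theta\rho(\tau')\OPT$. The expected payoff is therefore nonnegative for small $\theta$.
\end{proof}

\subsection{A Matching Hardness Result}
The \emph{unit instance} has $m=1$, $p_v(1)=1$ for all $v$, and an integer budget $B\le n$. Here $\kappa=B/n$, and a feasible policy is a random set $U$ with $\E|U|\le B$. In this subsection we assume
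\begin{equation}\label{eq:range2}
\epsilon\le1/C,\qquad L\ge C\ln n,\qquad C\sqrt{L/n}\le\kappa\le\rho(\tau)/C .
\end{equation}
Put $\nu=\sqrt{2\ln(2nQ)/n}$ and $\xi=\nu/\kappa$. Then $\kappa\le1/C$, $\xi\le2/C$ and $\tau\nu\le(1+1/C)\epsilon$.

Let $X$ be a uniformly random set of $B$ users. For $U\subseteq V$, write $t=|U|/B$, $a=|U\cap X|/B$ and $b=t-a$. Call $U$ \emph{typical} if
\[
|a-\kappa t|\le\Delta:=\nu(\sqrt t+\xi).
\]
By Bernstein's inequality, a binomial variable with mean $\lambda$ deviates from $\lambda$ by more than $\sqrt{2\lambda s}+s$ with probability at most $2e^{-s}$. The same holds for hypergeometric variables \cite[Theorem 4]{hoef}. Taking $\lambda=\kappa|U|$ and $s=\ln(2nQ)$ shows that each fixed $U$ is atypical with probability at most $1/(nQ)$. We also note that
\begin{equation}\label{eq:typ}
\kappa t+\Delta=\kappa(t+\xi\sqrt t+\xi^2)\le3\kappa\max\{t,\xi^2\}.
\end{equation}

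\begin{lemma}\label{lem:hard}
There are submodular functions $q_X:2^V\to[0,1]$, and a function $h:2^V\to[0,1]$ that does not depend on $X$, such that
\begin{enumerate}
\item[(i)] $q_X(X)\ge1-\theta$;
\item[(ii)] $(1-\epsilon)q_X(U)\le h(U)\le(1+\epsilon)q_X(U)$ for every typical $U$;
\item[(iii)] $\E h(U)\le(1+O(\theta))\rho(\tau)$ for every random set $U$ with $\E|U|\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\varphi$ and $\psi$ are nonnegative, nonincreasing and convex, with $\varphi(0)=\psi(0)=1$. Then $U\mapsto1-\varphi(a)\psi(b)$ has nonnegative, nonincreasing marginal values, so it is submodular. Truncation at a positive constant preserves this.

\emph{Case 1: $\tau\le\theta$.} Here the classical $1-1/e$ barrier suffices, and we use a construction in the style of \cite{nw}. Let $\varphi(a)=e^{-a}$ for $a\le\theta$, and $\varphi(a)=e^{-\theta}(1+\theta-a)$ for $\theta\le a\le1$. Put
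\[
q_X(U)=\min\{1-\theta,\,1-\varphi(a)e^{-b}\},\qquad h(U)=\min\{1-\theta,\,1-e^{-t}\}.
\]
Part (i) holds because $\varphi(1)\le\theta$. The two functions agree when $a\le\theta$. If $U$ is typical and $a>\theta$, then \eqref{eq:typ} gives $t>\theta/(3\kappa)\ge\ln(1/\theta)$. Since $\varphi(a)\le e^{-a}$, both functions then equal $1-\theta$. This proves (ii). Jensen's inequality gives $\E h(U)\le1-1/e\le e^{2\theta}\rho(\tau)$, which is (iii).

\emph{Case 2: $\tau>\theta$.} We build a function that nearly meets the differential inequality of Lemma~\ref{lem:hidden} with equality. On $[0,\infty)$, let
\[
c(s)=\frac{(1-\theta)\tau}{\sqrt{s+\theta^2}},\qquad H'=1-(1+c)H,\qquad H(0)=0 .
\]
An integrating factor shows that $H(s)>0$ for $s>0$. Since $H''+(1+c)H'=-c'H\ge0$ and $H'(0)=1$, the same factor shows that $H'>0$. Hence $H<1$.

The function $H$ is concave. Indeed, $H''(0)<0$. At a first zero of $H''$ we would have $H'''\ge0$. But at that point $H'=-c'H/(1+c)$, and so
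\[
H'''=-2c'H'-c''H=\Big(\frac{2c'^2}{1+c}-c''\Big)H<0,
\]
because $2c'^2/c=\frac23c''$.

Concavity gives $H'(s)\le\min\{1,1/s\}$, so $1-H(s)=H'(s)+c(s)H(s)\le(1+\tau)/\sqrt s$. It also gives $\frac s2H'(s)\le H(s)-H(s/2)\le H(s)(1-H(s/2))$. Together these yield
\begin{equation}\label{eq:tail}
H'(s)\le3(1+\tau)s^{-3/2}H(s).
\end{equation}
For $0\le a\le\min\{1,t\}$, define
\[
\Psi_t(a)=1-(1-a)(1-H(t-a)),\qquad q_X(U)=\Psi_t(a),\qquad h(U)=\Psi_t(\kappa t).
\]
Then $q_X$ is submodular and $q_X(X)=1$, which gives (i).

For (ii), take a nonempty typical $U$. Let $a$ now range over the segment between $|U\cap X|/B$ and $\kappa t$, and keep $b=t-a$. The segment has length at most $\Delta$, and
\[
\Psi_t'(a)=c(b)H(b)+aH'(b)\ge0,\qquad\Psi_t(a)\ge\max\{a,H(b)\}.
\]
If $t<\xi^2$, then
\[
\Delta\,\Psi_t'/\Psi_t\le2\nu\xi\,(c(0)+1)\le4\xi\tau\nu/\theta\le\epsilon/2 .
\]
If $t\ge\xi^2$, then $\Delta\le2\nu\sqrt t$, and \eqref{eq:typ} gives $a\le3\kappa t$ and $b\ge(1-3\kappa)t$. By \eqref{eq:tail} and $1+\tau\le2\tau/\theta$,
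\[
\Delta\,\frac{\Psi_t'}{\Psi_t}\le\Delta c(b)+\Delta\frac{aH'(b)}{H(b)}
\le(1-\theta)\tau\nu\Big(\frac1{\sqrt{1-3\kappa}}+\frac\xi\theta\Big)+O\Big(\frac{\kappa\tau\nu}\theta\Big)
\le\Big(1-\frac\theta2\Big)\epsilon .
\]
In both cases $\ln\Psi_t$ varies by at most $(1-\theta/2)\epsilon\le\ln(1+\epsilon)$ along the segment. This proves (ii).

For (iii), the bound $h(U)\le\kappa t+H(t)$ and Jensen's inequality give $\E h(U)\le\kappa+H(1)$. For $s\le1$ we have $\sqrt{1+\theta^2}-\sqrt{s+\theta^2}\ge\frac{1-s}{1+\sqrt s+2\theta}\ge\frac{1-\sqrt s}{1+2\theta}$. Therefore, by \eqref{eq:rho},
\[
H(1)=\int_0^1e^{-\int_s^1(1+c)}\,ds\le\rho\Big(\frac{1-\theta}{1+2\theta}\tau\Big)\le\frac{1+2\theta}{1-\theta}\rho(\tau).
\]
Since $\kappa\le\rho(\tau)/C$, part (iii) follows.
\end{proof}

\begin{theorem}\label{thm:hard}
For every $\delta>0$ there is a constant $C$ with the following property. Consider the unit instance under \eqref{eq:range2}, and any randomized algorithm that makes at most $Q$ queries and returns a feasible policy. For some $\epsilon$-approximately submodular $\gamma\neq0$, its expected cascade is at most $(1+\delta)\rho(\tau)\max_{|U|\le B}\gamma(U)$.
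\end{theorem}
\begin{proof}
Let $\gamma_X$ equal $h$ on typical sets and $q_X$ on the others. It is a valid cascade function by (ii). The set $X$ is atypical by \eqref{eq:typ}, so $\gamma_X(X)\ge1-\theta$.

Fix the algorithm's random choices and answer its queries by $h$. With probability at least $1-1/n$ over $X$, all these queries are typical, and the run coincides with the run on $\gamma_X$. In particular, the run on $h$ returns a feasible policy, which is independent of $X$. A set $U$ drawn from this policy is atypical with probability at most $1/n$. Averaged over $X$, the cascade achieved on $\gamma_X$ is thus at most $\E h(U)+2/n$. By (iii) and $1/n\le\kappa\le\rho(\tau)/C$, this is at most $(1+O(\theta))\rho(\tau)$. Average over the algorithm's random choices, and fix an $X$ for which the bound holds.
\end{proof}

\begin{corollary}\label{cor}
Let $n\to\infty$, $\epsilon\to0$ and $\ln n\ll\ln Q\ll n$. Suppose that $\sqrt{\ln Q/n}\ll\kappa_0\ll\rho(\tau)$. Over the instances of \textbf{P.A} with $\kappa\ge\kappa_0$, the best worst-case ratio attainable with $Q$ queries is
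\[
(1+o(1))\,\rho\Big(\epsilon\sqrt{\frac n{2\ln Q}}\Big).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:query} applies to all these instances, because $\ln(n/\kappa)=O(\ln n)$. Theorem~\ref{thm:hard} applies with $B=\lceil\kappa_0n\rceil$.
\end{proof}

The range for $\kappa_0$ is never empty, since $\sqrt{L/n}/\rho(\tau)=O(\sqrt{L/n}+\epsilon)\to0$ by \eqref{eq:rho}. For a fixed accuracy $\delta$, both theorems already apply when $Q$ is a sufficiently large polynomial in $n$.

Theorems~\ref{thm:poly} and~\ref{thm:query} use only that $P\subseteq[0,1]^V$ is a down-closed polytope with $\kappa>0$, and the former also needs efficient projection. For a matroid polytope, swap rounding \cite{swap} turns a point into a random independent set without queries, and the expected value of any submodular $q$ is at least its multilinear extension at that point. Both theorems therefore hold for matroid constraints, with one more factor $\alpha$. In particular, under the assumptions of Corollary~\ref{cor} on $\epsilon$ and $Q$, the ratio $(1+o(1))\rho(\tau)$ is also optimal for the cardinality problem of Horel and Singer whenever $\sqrt{n\ln Q}\ll k\ll n\rho(\tau)$.

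\section{Extension: A Budget on Distribution Costs}
Tang also considers a cost $a_v$ for sending a coupon to $v$, and requires the total cost to be at most $K$ in every realization. The ratio obtained in \cite{tang} is at most $\beta/8$. Discard the users with $a_v>K$, and let $\lambda=\max_va_v/K$. Add the constraint $\sum_{v,d}a_v\pi_{vd}\le K$ to \eqref{eq:P}, and define $P$ and $\OPT$ accordingly. As in \cite{tang}, we round and then resolve conflicts. The correlation argument below is the standard one for contention resolution \cite{crs}.

\begin{theorem}
Within the time bound of Theorem~\ref{thm:poly}, one can find a policy that meets all constraints and has expected cascade at least
$(1-\delta)\max\{1/4,\,1-3\lambda^{1/3}\}\,\alpha^2\rho(\sigma)\OPT$.
\end{theorem}
\begin{proof}
Let $x$ be the point selected by Algorithm~\ref{alg}, with matrix $\pi$, and let $b\in(0,1]$. Round $bx$ as in Lemma~\ref{lem:relax}, starting from $b\pi$. Let $I$ be the set of users selected for an offer, and let $U\subseteq I$ be those who would accept. Write $a(I)=\sum_{v\in I}a_v$, so that $\E a(I)\le bK$.

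If $a(I)\le K$, send all the offers and put $s(I)=1$. Otherwise put $s(I)=K/(2a(I))$. Starting from singletons, merge groups of users until every two groups together cost more than $K$. This leaves at most $1/s(I)$ groups, each of cost at most $K$. Send the offers of at most one group, choosing each with probability $s(I)$. The policy is feasible. By subadditivity, its seed set $U'$ satisfies $\E q(U')\ge\E[s(I)q(U)]$.

Write $q(U)$ as the sum, over $v\in U$, of the marginal value of $v$ with respect to $U\cap\{1,\dots,v-1\}$. Order the states of each user as not selected, selected but declining, and accepting. Given $v\in U$, both this marginal value and $s(I)$ are nonincreasing in the states of the other users. Harris's inequality and $\E q(U)=\tilde q(bx)\ge b\tilde q(x)$ give
\[
\E q(U')\ge b\,\tilde q(x)\min_v\E\,s(I\cup\{v\}).
\]
For $b=1$, the bounds $s(I)\ge\frac12-\frac{a(I)}{8K}$ and $\E a(I\cup\{v\})\le2K$ show that the minimum is at least $1/4$. If $1-3\lambda^{1/3}>1/4$, take $b=1-2\lambda^{1/3}$ instead. Then $a(I\cup\{v\})$ has mean at most $(1-\lambda^{1/3})K$ and variance at most $\lambda K^2$. By Chebyshev's inequality, the minimum is at least $1-\lambda^{1/3}$. Passing between $q$ and $\gamma$ costs a factor $\alpha$, and Theorem~\ref{thm:poly} bounds $\E\tilde\gamma(x)$.
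\end{proof}

\section{Conclusion}
We have shown that the function $\rho$ describes the exact tradeoff between the error, the number of queries and the approximation ratio in coupon allocation, in the range of Corollary~\ref{cor}. Two questions remain open. The first is the leading constant when $\kappa=O(\sqrt{\ln Q/n})$. The second is whether the ratio of Theorem~\ref{thm:query} can be reached in time polynomial in $Q$ and the input size.

\end{document}
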